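# Sharp growth rates for the Lipschitz constant of the inverse nonlinear Fourier transform on SU(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse nonlinear Fourier transform (NLFT) on SU(2) recovers a sequence $\gamma_0,\dots,\gamma_n$, and hence the gates of a quantum signal processing circuit, from two polynomials $a^*$ and $b$. Ni, Sarkar, Ying and Lin proved that it is Lipschitz on the set $a^*(0)>\delta$ with constant $e^{O(n\log(n/\delta))}$, and expected an improvement for outer $a^*$. We determine the growth of the best constant, with the data measured in $L^2$ and the gates in the maximum norm. For fixed $\delta\in(0,1)$ it has order $\delta^{-n/2}$. If $a^*$ also has no zeros in the closed unit disk, it is
$$\exp\Big(\big(\sqrt2\,\log(2+\sqrt3)+o(1)\big)\sqrt{n\log(1/\delta)}\Big),$$
and we find the full rate function when $\delta$ decreases with $n$. Thus outerness alone does not give polynomial conditioning. For outer $a^*$, $|b|\le1-\eta$ and $n\ge2$, the best constant has order $\eta^{-1/2}$, uniformly in $n$. We also show that the inverse NLFT for square summable sequences on the half-line is nowhere locally Lipschitz.

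## 1. Introduction

The nonlinear Fourier transform (NLFT) on SU(2) of $\gamma=(\gamma_0,\dots,\gamma_n)\in\mathbb C^{n+1}$ is the ordered product
$$\begin{pmatrix}a&b\\-b^*&a^*\end{pmatrix}=\prod_{k=0}^n\frac1{\sqrt{1+|\gamma_k|^2}}\begin{pmatrix}1&\gamma_kz^k\\-\overline{\gamma_k}z^{-k}&1\end{pmatrix},\qquad f^*(z):=\overline{f(1/\bar z)}.$$
We write $A:=a^*$. Then $A$ and $b$ are polynomials of degree at most $n$, with $A(0)>0$ and $|A|^2+|b|^2=1$ on the unit circle $\mathbb T$. Let $\mathcal S_n$ be the set of all such pairs. Each of them comes from exactly one sequence [Tsa05]. In quantum signal processing (QSP) and its generalized version, the pair describes the function to be implemented. The sequence gives the gates
$$R(\gamma_k):=\frac1{\sqrt{1+|\gamma_k|^2}}\begin{pmatrix}1&\gamma_k\\-\overline{\gamma_k}&1\end{pmatrix}$$
of the circuit, up to a fixed change of basis [AMT24, NSYL25]. A real sequence corresponds to the QSP phase factors $\arctan\gamma_k$.

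Call a polynomial *strictly outer* if it has no zeros in the closed unit disk. Ni, Sarkar, Ying and Lin [NSYL25] proved that layer stripping and the inverse nonlinear fast Fourier transform are numerically stable when $A$ is strictly outer and $|b|\le1-\eta$ on $\mathbb T$. They also estimated the sensitivity of the inverse map itself, which limits the accuracy of every algorithm. For sequences of length $n$ with $A(0)>\delta$, they obtained the Lipschitz constant $(3n)^n(1+1/\delta)^{2n}$. Their Section 6 leaves open how much outerness improves this constant, and whether a locally Lipschitz estimate survives for infinite sequences. We answer both questions by studying the following problem.

**Problem 1** (Worst-case conditioning). Put $\mathbf u:=(b,A)^T$ and $\operatorname{dist}(\gamma,\gamma'):=\max_k\|R(\gamma_k)-R(\gamma_k')\|$. For $\mathcal X\subseteq\mathcal S_n$, determine
$$\operatorname{Lip}(\mathcal X):=\sup\frac{\operatorname{dist}(\gamma,\gamma')}{\|\mathbf u-\mathbf u'\|_{L^2(\mathbb T)}},$$
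where the supremum is over distinct elements of $\mathcal X$.

For $\delta,\eta\in(0,1)$ we consider the classes
$$\begin{aligned}
\mathcal S_n(\delta)&:=\{(A,b)\in\mathcal S_n: A(0)>\delta\},\\
\mathcal O_n(\delta)&:=\{(A,b)\in\mathcal S_n(\delta): A\text{ is strictly outer}\},\\
\mathcal M_n(\eta)&:=\{(A,b)\in\mathcal S_n: A\text{ is strictly outer},\ \|b\|_\infty\le1-\eta\}.
\end{aligned}$$

### 1.1. Contribution

(i) (Without outerness). For fixed $\delta$, the constant $\operatorname{Lip}(\mathcal S_n(\delta))$ is comparable to $\delta^{-n/2}$ (Theorem 4.1).

(ii) (With outerness). Our main result, Theorem 5.1, gives an explicit function $\Psi$ such that
$$\log\operatorname{Lip}(\mathcal O_n(\delta))=(1+o(1))\,n\,\Psi\big(n^{-1}\log(1/\delta)\big)\qquad(n\to\infty),$$
uniformly for $\delta$ bounded away from $1$. The upper bound holds for every $n$ without the $o(1)$. As $x\to0$ we have $\Psi(x)\sim c_*\sqrt x$, where $c_*:=\sqrt2\log(2+\sqrt3)\approx1.862$.

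(iii) (With a margin). For $n\ge2$ and small $\eta$, the constant $\operatorname{Lip}(\mathcal M_n(\eta))$ is comparable to $\eta^{-1/2}$. If the distance between data is measured through $b$ alone, the best constant is comparable to $\eta^{-1}$ (Theorem 6.1).

(iv) (Precision and infinite sequences). For fixed $\delta$, the inputs in $\mathcal O_n(\delta)$ must be known to $\Omega(\sqrt{n\log(1/\delta)})$ bits in the worst case to determine $\gamma$ within a small absolute constant in $\ell^1$ (Theorem 6.2). For square summable sequences on the half-line, the inverse NLFT is nowhere locally Lipschitz (Corollary 6.3).

All the examples have real coefficients, so the lower bounds apply to QSP with asymmetric phase factors. Table 1 summarizes the rates.

| Class | Data | Earlier upper bound | Best constant |
|---|---|---|---|
| $\mathcal S_n(\delta)$ | $(A,b)$ | $e^{O(n\log n)}$ [NSYL25] | $\asymp\delta^{-n/2}$ |
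| $\mathcal O_n(\delta)$ | $(A,b)$ | $e^{O(n\log n)}$ [NSYL25] | $e^{(c_*+o(1))\sqrt{n\log(1/\delta)}}$ |
| $\mathcal M_n(\eta)$ | $(A,b)$ | $O(\eta^{-3})$, symmetric QSP [ALMTW26] | $\asymp\eta^{-1/2}$ |
| $\mathcal M_n(\eta)$ | $b$ | $O(\eta^{-3})$, symmetric QSP [ALMTW26] | $\asymp\eta^{-1}$ |

*Table 1. Lipschitz constants of the inverse NLFT. In the first two rows $\delta$ is fixed and $n\to\infty$. In the last two, $n\ge2$ is arbitrary and $\eta\to0$.*

### 1.2. Related works

The closest earlier result is the estimate from [NSYL25, Section 6] quoted above. It is proved by following a perturbation through the successive steps of layer stripping, as in Haah's precision analysis [Haa19]. We use instead an exact identity for a single coefficient. It is a finite-difference relative of the squared eigenfunction formulas of inverse scattering [Kau76].

For outer data, Alexis, Lin, Mnatsakanyan, Thiele and Wang [ALMTW26] proved an estimate, independent of $n$, in terms of $\|b/a-b'/a'\|_2$. For symmetric QSP with margin $\eta$, they obtained the constant $1.6\eta^{-3}$ in terms of the target function. Theorem 6.1 replaces the exponent $3$ by $1$ for polynomial targets. Alexis, Mnatsakanyan and Oganesyan [AMO26] showed that $b\mapsto\gamma$ is not Lipschitz on outer data from $L^2$ to $\ell^2$, or from the Wiener algebra to $\ell^1$. Our main lower bounds use the weaker maximum norm, allow both polynomials as data, and give the growth in $n$.

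Ni and Ying [NY26] recently reduced the precision required by the fast algorithm to $O(\log(n/(\eta\epsilon)))$ bits for accuracy $\epsilon$. Theorem 6.2 shows that, for inexact input, no algorithm can avoid the term $\log(1/\eta)$. For SU(1,1), sharp stability estimates for Schur's algorithm are due to Bessonov and Gubkin [BG24].

Several ingredients of our examples are classical. Section 4 truncates the soliton of Ablowitz and Ladik [AL76], whose role in the non-injectivity of the NLFT is explained in [Tsa05]. Section 5 uses polynomials with a zero of high order at $1$, as studied in [LSV79, BEK13, Erd14], and the maximally flat filters of Herrmann and Daubechies [Dau92]. The duality between such zeros and polynomials on an integer grid, used in Appendix A, is taken from [BEK13, Erd14].

### 1.3. Outline

(i) Section 2 recalls the structure of the NLFT.

(ii) Section 3 relates the conditioning of its inverse to the Taylor coefficients of $1/A$.

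(iii) Sections 4 and 5 treat $\mathcal S_n(\delta)$ and $\mathcal O_n(\delta)$. Two helper lemmas are deferred to Appendix A.

(iv) Section 6 treats the margin, the input precision and infinite sequences.

### 1.4. Notation

The open unit disk is $\mathbb D$. Integrals without a stated measure, and $L^p$ norms, refer to normalized arc length on $\mathbb T$, where $z=e^{i\theta}$. We put $\langle f,g\rangle:=\int f\bar g$. Vectors in $\mathbb C^2$ carry the Euclidean norm and matrices the operator norm. Primes refer to a second sequence, never to derivatives.

The $j$-th Taylor coefficient of $f$ at $0$ is $[z^j]f$. We write $f\equiv g\pmod{z^k}$ if the first $k$ coefficients agree, and define
$$K_k(A):=\Big(\sum_{j=0}^k\big|[z^j](1/A)\big|^2\Big)^{1/2},\qquad \|f\|_{(k)}:=\min\{\|h\|_\infty:h\in H^\infty(\mathbb D),\ h\equiv f\ (\mathrm{mod}\ z^k)\}.$$
The second quantity is a norm on the first $k$ coefficients of $f$, and it dominates their Euclidean norm. Finally, $\tilde f:=z^nf^*$ and $L:=\log(1/\delta)$.

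## 2. The NLFT and its structure

We use the following standard facts from [NSYL25, Sections 2 and 4.1] and [AMT24, Section 3].

### 2.1. Layer stripping

Let $\mathbf u_k=(b_k,A_k)^T$ be the data of $(\gamma_k,\dots,\gamma_n)$, reindexed to start at $0$. Put $\mathbf u_{n+1}:=(0,1)^T$ and $D:=\operatorname{diag}(z,1)$. Then
$$\mathbf u_k=R(\gamma_k)D\,\mathbf u_{k+1},\qquad\gamma_k=\frac{b_k(0)}{A_k(0)},\qquad A_k(0)=\prod_{j\ge k}(1+|\gamma_j|^2)^{-1/2}.$$
In particular, $\gamma$ depends smoothly on the data, and it is real if the data have real coefficients.

For fixed $k$ write $f^\sharp:=z^kf^*$. Then $\mathbf u=M_k\mathbf u_k$, where
$$M_k:=R(\gamma_0)D\cdots R(\gamma_{k-1})D=\begin{pmatrix}\alpha^\sharp&\beta^\sharp\\-\beta&\alpha\end{pmatrix}.$$
Here $\alpha,\beta$ are polynomials of degree at most $k$, with $\beta(0)=0$ and $A(0)=\alpha(0)A_k(0)$. The matrix $M_k$ is unitary on $\mathbb T$ and has determinant $z^k$. Multiplying by its adjugate gives
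$$\alpha b-\beta^\sharp A=z^kb_k,\qquad\beta b+\alpha^\sharp A=z^kA_k.\tag{2.1}$$

We also need two symmetries. The sequence $-\gamma$ corresponds to $(A,-b)$, and $(\overline{\gamma_n},\dots,\overline{\gamma_0})$ corresponds to $(A,\tilde b)$.

### 2.2. Complementary polynomials

Let $b$ have degree at most $n$ and $\|b\|_\infty<1$. By the Fejér–Riesz theorem, there is exactly one strictly outer $A$ with $(A,b)\in\mathcal S_n$. We call it the *outer complement* of $b$. It depends smoothly on $b$, has real coefficients if $b$ does, and satisfies
$$\log A(0)=\tfrac12\int\log(1-|b|^2).\tag{2.2}$$

### 2.3. Choice of norms

Let $\rho:=\sqrt{1+|\gamma_k|^2}\le1/A(0)$ and $\mathbf e:=(\gamma_k,1)^T/\rho$. Then $\|R(\gamma_k)-R(\gamma'_k)\|=|\mathbf e-\mathbf e'|$, and
$$|\mathbf e-\mathbf e'|\le|\gamma_k-\gamma_k'|=\rho\rho'|\det(\mathbf e,\mathbf e')|\le\rho\rho'|\mathbf e-\mathbf e'|.\tag{2.3}$$
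In [NSYL25], sequences are measured in $\ell^1$ and data by the largest coefficient. By (2.3), this multiplies the Lipschitz constants of $\mathcal S_n(\delta)$ and $\mathcal O_n(\delta)$ by a factor between $1$ and $\sqrt2(n+1)^{3/2}\delta^{-2}$. For fixed $\delta$ the exponential rates are therefore the same. The requirement $\gamma_0,\gamma_n\ne0$ made there defines a dense subset of these two classes and does not change the constants.

## 3. Conditioning via the Taylor coefficients of $1/A$

### 3.1. An upper bound for arbitrary pairs

**Theorem 3.1** (Two-point estimate). *For any two elements of $\mathcal S_n$ and $0\le k\le n$,*
$$\|R(\gamma_k)-R(\gamma'_k)\|\le\sqrt{\frac{A(0)}{A'(0)}}\;K_{\min(k,n-k)}(A)\,\|\mathbf u-\mathbf u'\|_2.\tag{3.1}$$
*If $A$ is strictly outer, then also*
$$\|R(\gamma_k)-R(\gamma'_k)\|\le\sqrt{\frac{A(0)}{A'(0)}}\int\frac{|\mathbf u-\mathbf u'|}{|A|}.\tag{3.2}$$

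*Proof.* Let $\mathbf w=(w_1,w_2)^T:=\operatorname{adj}(M_k')(\mathbf u-\mathbf u')$. Then $|\mathbf w|=|\mathbf u-\mathbf u'|$ on $\mathbb T$, and
$$w_1=\alpha'b-\beta'^\sharp A-z^kb_k',\qquad w_2=\beta'b+\alpha'^\sharp A-z^kA'_k.$$
Using (2.1) to eliminate $\alpha b$ and $\beta b$, we obtain
$$\begin{aligned}
\alpha w_1/A&=\alpha'\beta^\sharp-\alpha\beta'^\sharp+z^k(\alpha'b_k-\alpha b_k')/A,\\
\beta w_2/A&=\beta\alpha'^\sharp-\beta'\alpha^\sharp+z^k(\beta'A_k-\beta A_k')/A,\\
\alpha w_2/A&=\beta'\beta^\sharp+\alpha\alpha'^\sharp+z^k(\beta'b_k-\alpha A_k')/A,\\
\beta w_1/A&=-\alpha'\alpha^\sharp-\beta\beta'^\sharp+z^k(\alpha'A_k-\beta b_k')/A.
\end{aligned}$$
Put $t:=\alpha'(0)A_k(0)/A(0)$ and $s:=\alpha(0)A_k'(0)/A(0)$. These numbers are positive, and $ts=A'(0)/A(0)$.

Take the coefficient of $z^k$ in each line, using $[z^k](fg^\sharp)=\langle f,g\rangle$ and $\beta(0)=\beta'(0)=0$. The inner products cancel in the following combinations:
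$$\mathbf V:=\begin{pmatrix}t\gamma_k-s\gamma'_k\\t-s\end{pmatrix}=\begin{pmatrix}[z^k](\alpha w_1/A)-\overline{[z^k](\beta w_2/A)}\\[2pt] [z^k](\alpha w_2/A)+\overline{[z^k](\beta w_1/A)}\end{pmatrix}.\tag{3.3}$$
In the notation of Section 2.3 we have $\mathbf V=t\rho\,\mathbf e-s\rho'\mathbf e'$. Hence
$$|\mathbf V|^2=(t\rho-s\rho')^2+ts\rho\rho'|\mathbf e-\mathbf e'|^2\ge\frac{A'(0)}{A(0)}\|R(\gamma_k)-R(\gamma_k')\|^2.$$

To bound $\mathbf V$ from above, note that any complex numbers $x,y,p,q$ satisfy
$$|xp-\overline{yq}|^2+|xq+\overline{yp}|^2=(|x|^2+|y|^2)(|p|^2+|q|^2).\tag{3.4}$$
Let $x_j,y_j$ be the Taylor coefficients of $\alpha/A$ and $\beta/A$. Write the right side of (3.3) as a convolution, apply (3.4) to each term, and use the Cauchy–Schwarz inequality. This gives
$$|\mathbf V|\le\Big(\sum_{j\le k}\big(|x_j|^2+|y_j|^2\big)\Big)^{1/2}\|\mathbf w\|_2.$$
If $P$ is the Taylor polynomial of $1/A$ of degree $k$, the sum is at most $\|\alpha P\|_2^2+\|\beta P\|_2^2=K_k(A)^2$. This proves (3.1) with $K_k(A)$. Reversing and conjugating both sequences gives it with $K_{n-k}(A)$.

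If $A$ is strictly outer, the coefficients in (3.3) are integrals over $\mathbb T$. Applying (3.4) pointwise gives $|\mathbf V|\le\int|\mathbf w|/|A|$, which proves (3.2). $\square$

The estimate requires nothing of $A'$ except the size of $A'(0)$. It therefore converts the residual of any computed sequence into a bound on its forward error. Labeling two pairs so that $A(0)\le A'(0)$, we obtain the following.

**Corollary 3.2.** *For every $\mathcal X\subseteq\mathcal S_n$, we have $\operatorname{Lip}(\mathcal X)\le\sup_{\mathcal X}K_{\lfloor n/2\rfloor}(A)$.*

### 3.2. A converse

A perturbation of the data must preserve both the degree and the identity $|A|^2+|b|^2=1$. So a large value of $K_k(A)$ does not immediately produce a bad direction. We show that it does when the initial Taylor coefficients of $b/A$ and $\tilde b/A$ are bounded.

**Lemma 3.3.** *For two elements of $\mathcal S_n$, let $r=b/A$ and $r'=b'/A'$. For $1\le k\le n$,*
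$$\|r-r'\|_{(k)}\le\sqrt{1+\|r\|_{(k)}^2}\,\sqrt{1+\|r'\|_{(k)}^2}\;\sum_{j<k}\|R(\gamma_j)-R(\gamma_j')\|.$$

*Proof.* All congruences are modulo $z^k$. Choose $h\equiv r$ and $h'\equiv r'$ of minimal norm. By (2.1), the functions
$$X:=z^{-k}(\alpha^\sharp+h\beta),\qquad Y:=z^{-k}(\beta^\sharp-h\alpha)$$
belong to $H^\infty$. They satisfy $X\alpha+Y\beta=1$, and $|X|^2+|Y|^2=1+|h|^2$ on $\mathbb T$. Again by (2.1),
$$(r'-r)\begin{pmatrix}\alpha\\\beta\end{pmatrix}\equiv\operatorname{adj}(M_k)\begin{pmatrix}h'\\1\end{pmatrix}\equiv\operatorname{adj}(M_k-M_k')\begin{pmatrix}h'\\1\end{pmatrix}.$$
Multiply on the left by $(X,Y)$. The result follows because the adjugate of a $2\times2$ matrix has the same norm as the matrix, and $\|M_k-M_k'\|\le\sum_{j<k}\|R(\gamma_j)-R(\gamma_j')\|$ on $\mathbb T$. $\square$

**Theorem 3.4** (Local lower bound). *Let $2k\le n<3k$. Suppose that $(A,b)\in\mathcal S_n$ has real coefficients, $A$ is strictly outer, and*
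$$\|b/A\|_{(k)}\le2,\qquad\|\tilde b/A\|_{(k)}\le2.\tag{3.5}$$
*Then every neighborhood of $(A,b)$ in $\mathcal S_n$ has Lipschitz constant at least $K_{3k-n-1}(A)/(45k)$, even when restricted to real pairs.*

*Proof.* Let $p_1,p_2,p_3$ be the principal parts at $0$ of
$$z^{-2k}A,\qquad z^{-2k}\tilde b,\qquad z^{-2k}\tilde b^2/A.$$
They have real coefficients, and $\|p_1\|_2,\|p_2\|_2\le1$. Choose $h\equiv\tilde b/A\pmod{z^k}$ with $\|h\|_\infty\le2$. Then
$$\tilde b^2/A=2h\tilde b-h^2A+(\tilde b-hA)^2/A\equiv2h\tilde b-h^2A\pmod{z^{2k}},$$
so $\|p_3\|_2\le8$. Define
$$w:=p_1+p_3^*,\qquad v:=p_2-p_2^*,\qquad\dot A:=vA-w\tilde b,\qquad\dot b:=vb+w\tilde A.$$
The principal parts of $w,v,w^*$ are $p_1,p_2,p_3$, and $A\tilde A+b\tilde b=z^n$. Hence the four Laurent polynomials
$$\dot A,\qquad\dot b,\qquad z^n\dot A^*=-v\tilde A-w^*b,\qquad z^n\dot b^*=-v\tilde b+w^*A$$
have the same principal parts as $0$, $z^{n-2k}$, $-z^{n-2k}\tilde b/A$ and $0$, respectively. All these principal parts vanish. Thus $\dot A$ and $\dot b$ are real polynomials of degree at most $n$.

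On $\mathbb T$, the function $\bar A\dot A+\bar b\dot b=v$ is purely imaginary. Moreover,
$$\|\dot A\|_2^2+\|\dot b\|_2^2=\|v\|_2^2+\|w\|_2^2\le2+65<9^2.$$

We next realize this direction by a curve in $\mathcal S_n$. The map $X\mapsto\operatorname{Re}(\bar AX)$ sends real polynomials of degree at most $n$ to real even trigonometric polynomials of degree at most $n$. It is injective: if $\operatorname{Re}(X/A)=0$ on $\mathbb T$, then $X/A$ is an imaginary constant that is real at $0$. By a dimension count it is bijective. The inverse function theorem now shows that the outer complement of $b+t\dot b$ is $A+t\dot A+O(t^2)$ for small real $t$.

Along this curve, the derivative of $b/A$ at $t=0$ is
$$\frac{A\dot b-b\dot A}{A^2}=\frac{z^nw}{A^2}\equiv\frac{z^{n-2k}}A\pmod{z^n}.$$
Its first $k$ coefficients have Euclidean norm $K_{3k-n-1}(A)$. By Lemma 3.3, the sequence moves a distance at least $(1-o(1))|t|K_{3k-n-1}(A)/(5k)$. The data move by at most $9|t|$. $\square$

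## 4. The Lipschitz constant without outerness

**Theorem 4.1.** *For all $n\ge1$ and $\delta\in(0,1)$,*
$$\tfrac17\sqrt{1-\delta^2}\;\delta^{-n/2}\le\operatorname{Lip}(\mathcal S_n(\delta))\le\delta^{-\lfloor n/2\rfloor-1}.$$

*Proof.* Let $T$ be the lower triangular Toeplitz matrix of order $k+1$ with symbol $A$. Its singular values are at most $1$, and their product is $A(0)^{k+1}$. Thus $K_k(A)\le\|T^{-1}\|\le A(0)^{-k-1}$. Corollary 3.2 gives the upper bound.

For the lower bound, put $S:=\sinh L$ and $C_j:=\cosh(L(j-n/2))$, and take
$$\gamma_j:=S/C_j,\qquad0\le j\le n.\tag{4.1}$$
Define
$$\mathbf v_j:=\sqrt{\frac\delta{C_{j-1}C_j}}\;\frac1{1-\delta z}\begin{pmatrix}S\\C_j-C_{j-1}z\end{pmatrix}.$$
The identity $C_j^2+S^2=C_{j-1}C_{j+1}$ gives $\mathbf v_j=R(\gamma_j)D\mathbf v_{j+1}$. The identity $S^2+C_j^2+C_{j-1}^2=2C_jC_{j-1}\cosh L$ gives $|\mathbf v_j|=1$ on $\mathbb T$.

The second component of $\mathbf v_{n+1}(0)$ is the number $x>0$ with
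$$x^2=\delta\,\frac{C_{n+1}}{C_n}=\frac{1+\delta^{n+2}}{1+\delta^n}.$$
The product formula for $A(0)$ telescopes to $A(0)=\delta/x^2>\delta$. Since $M_{n+1}$ is unitary on $\mathbb T$,
$$\|\mathbf u-\mathbf v_0\|_2^2=\|(0,1)^T-\mathbf v_{n+1}\|_2^2=2-2x\le2(1-\delta^2)\delta^n.$$
The first component of $\mathbf v_0$ has squared norm $\delta S^2/(C_{-1}C_0(1-\delta^2))\le(1-\delta^2)\delta^n$. Therefore
$$\|b\|_2\le(1+\sqrt2)\sqrt{1-\delta^2}\,\delta^{n/2}.\tag{4.2}$$

The data of $\gamma$ and $-\gamma$ are at distance $2\|b\|_2$. At $j=\lfloor n/2\rfloor$ we have $C_j,S\le\cosh L$, so
$$\operatorname{dist}(\gamma,-\gamma)\ge\frac{2S}{\sqrt{C_j^2+S^2}}\ge\sqrt2\tanh L\ge\frac{1-\delta^2}{\sqrt2}.\tag{4.3}$$
The lower bound follows since $2\sqrt2(1+\sqrt2)<7$. $\square$

## 5. The Lipschitz constant under outerness

### 5.1. The rate function

For $0\le\mu\le1$ define
$$\lambda(\mu):=\int_0^\mu\operatorname{arccosh}\frac1{\sqrt{1-t^2}}\,dt,\qquad\Phi(\mu):=\int_0^\mu\operatorname{arccosh}\frac2{\sqrt{1-t^2}}\,dt.$$
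With $S:=\sqrt{3+\mu^2}$, differentiation verifies that for $\mu<1$
$$\begin{aligned}\lambda(\mu)&=\mu\operatorname{artanh}\mu+\tfrac12\log(1-\mu^2),\\ \Phi(\mu)&=\mu\operatorname{artanh}\frac S2-\operatorname{artanh}\frac{2\mu}S+2\operatorname{artanh}\frac\mu S.\end{aligned}\tag{5.1}$$
Letting $\mu\to1$ gives $\lambda(1)=\log2$ and $\Phi(1)=\frac12\log27$. We will also use $\mu^2/2\le\lambda(\mu)\le\mu^2$ and $\Phi(\mu)\ge\mu$. The rate function is
$$\Psi(x):=\begin{cases}\Phi(\lambda^{-1}(x)),&0\le x\le\log2,\\ x+\frac12\log\frac{27}4,&x\ge\log2.\end{cases}$$
As $\mu\to0$ we have $\lambda(\mu)\sim\mu^2/2$ and $\Phi(\mu)\sim\mu\log(2+\sqrt3)$. Hence $\Psi(x)\sim c_*\sqrt x$ as $x\to0$.

**Theorem 5.1.** *For all $n\ge1$ and $\delta\in(0,1)$,*
$$\operatorname{Lip}(\mathcal O_n(\delta))\le e^{n\Psi(L/n)}.$$
*For each $\delta_0\in(0,1)$, uniformly in $0<\delta\le\delta_0$,*
$$\log\operatorname{Lip}(\mathcal O_n(\delta))=(1+o(1))\,n\Psi(L/n)\qquad(n\to\infty).$$
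*The same asymptotic formula holds for the real pairs in $\mathcal O_n(\delta)$.*

In the nearly extremal examples, $A$ is close to a polynomial with a zero of order about $\mu n$ at $z=1$. The cost of this zero in $\log(1/A(0))$ is $n\lambda(\mu)$, and its contribution to $\log K_{\lfloor n/2\rfloor}(A)$ is $n\Phi(\mu)$.

### 5.2. Proof of the upper bound

Harnack's inequality for $\log(1/|A|)$ would give the constant $2$ in place of $c_*$. The following refinement takes the degree into account.

**Lemma 5.2** (Harnack inequality for polynomials). *Let $0<\mu<1$ and $x:=(S-\mu)/(S+\mu)$. Suppose that $A$ is strictly outer of degree at most $n$, with $\|A\|_\infty\le1$ and $A(0)\ge e^{-n\lambda(\mu)}$. Then*
$$|A(z)|\ge x^{-n/2}e^{-n\Phi(\mu)}\qquad\text{for }|z|=x.$$

*Proof.* By rotation it suffices to take $z=x$. Put
$$\sigma:=\frac{(1-x)^2}{4x}=\frac{\mu^2}3,\qquad y:=\frac{2\mu}S\in(\mu,1),\qquad C:=\frac{\operatorname{artanh}(\mu/y)}{\operatorname{artanh}\mu}.$$
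The ratio $\operatorname{artanh}(Y/y)/\operatorname{artanh}Y$ increases on $0<Y<y$. Indeed, both functions vanish at $0$, and the ratio $y(1-Y^2)/(y^2-Y^2)$ of their derivatives increases. Hence
$$C\ge1/y,\qquad C\operatorname{artanh}Y\ge\operatorname{artanh}(Y/y)\quad(0\le Y\le\mu).\tag{5.2}$$

Let $I:=[\mu^2,1]$. Let $G$ be the Green function of its complement in the Riemann sphere, extended by zero on $I$. Let $\omega_\infty$ and $\omega_{-\sigma}$ be the harmonic measures at $\infty$ and $-\sigma$. The standard formulas for equilibrium and balayage potentials [ST97, Section II.4] read
$$\begin{aligned}\int\log|s-t|\,d\omega_\infty(t)&=G(s,\infty)+\log\frac{1-\mu^2}4,\\ \int\log|s-t|\,d\omega_{-\sigma}(t)&=\log|s+\sigma|+G(s,-\sigma)-G(-\sigma,\infty).\end{aligned}\tag{5.3}$$
The function $Y(s):=\sqrt{(\mu^2-s)/(1-s)}$ maps the complement of $I$ conformally onto the right half-plane, with $Y(\infty)=1$ and $Y(-\sigma)=y$. Thus $G(-\sigma,\infty)=2\operatorname{artanh}y$. For $0\le s\le\mu^2$ we have $0\le Y(s)\le\mu$ and
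$$G(s,\infty)=2\operatorname{artanh}Y(s),\qquad G(s,-\sigma)=2\operatorname{artanh}(Y(s)/y).$$
By (5.2), it follows that $CG(s,\infty)\ge G(s,-\sigma)$ on $[0,1]$.

Parametrize $I$ by $Y=\pm i\tau$ with $\tau>0$. The two harmonic measures have densities $2/(\pi(1+\tau^2))$ and $2y/(\pi(y^2+\tau^2))$. Since $C\ge1/y$, the measure $\nu:=C\omega_\infty-\omega_{-\sigma}$ is nonnegative. Its mass is $C-1$, and (5.3) gives
$$\log\big(4(s+\sigma)\big)+\int\log\big(4|s-t|\big)\,d\nu(t)\ge C\log(1-\mu^2)+2\operatorname{artanh}y\qquad(0\le s\le1).\tag{5.4}$$

Lift $\nu$ to a conjugation-invariant measure $\hat\nu$ on $\mathbb T$ through $t=\sin^2(\theta/2)$. If $\zeta\in\mathbb T$ corresponds to $s$ and $z\in\mathbb T$ to $t$, then $|x-\zeta|^2=4x(s+\sigma)$ and $|z-\zeta||\bar z-\zeta|=4|s-t|$. So (5.4) says that for $\zeta\in\mathbb T$,
$$H(\zeta):=\log|1-x/\zeta|+\int\log|1-z/\zeta|\,d\hat\nu(z)\ \ge\ c,$$
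where
$$c:=\tfrac12\log x+\tfrac C2\log(1-\mu^2)+\operatorname{artanh}y.$$
The function $H$ is harmonic in $|\zeta|>1$, including $\infty$. It is continuous up to $\mathbb T$, since the density of $\hat\nu$ has at worst inverse square root singularities. Hence $H\ge c$ for $1\le|\zeta|\le\infty$.

Write $A(z)=A(0)\prod_{j=1}^n(1-z/\zeta_j)$, allowing $\zeta_j=\infty$. Summing $H(\zeta_j)\ge c$ gives
$$\log|A(x)|+\int\log|A|\,d\hat\nu-C\log A(0)\ge nc.$$
The integral is nonpositive. Since $-\log x=2\operatorname{artanh}(\mu/S)$, formula (5.1) now yields
$$-\log|A(x)|-\tfrac n2\log x\le n\big(C\lambda(\mu)-c-\tfrac12\log x\big)=n\Phi(\mu).\qquad\square$$

*Proof of the upper bound in Theorem 5.1.* For strictly outer $A$ and $0<x<1$, Parseval's identity on $|z|=x$ gives
$$K_{\lfloor n/2\rfloor}(A)\le x^{-n/2}\max_{|z|=x}|1/A(z)|.$$
If $L<n\log2$, apply Lemma 5.2 with $\lambda(\mu)=L/n$. Otherwise use $|A(z)|\ge\delta(1-|z|)^n$ with $x=1/3$, which gives the bound $\delta^{-1}(27/4)^{n/2}$. In both cases Corollary 3.2 completes the proof. $\square$

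### 5.3. Proof of the lower bound

We construct $b$ so that $1-|b|^2$ has a zero of high order while (3.5) holds. To achieve the latter, we factor $1-g^2$ by taking the outer factor of $1+g$ and the reflected outer factor of $1-g$.

Fix $0<\varepsilon\le1/20$, and let $n$ be large in terms of $\varepsilon$ and $\delta_0$. Put
$$k:=\lfloor(1-\varepsilon)n/2\rfloor,\qquad\ell:=n-2k,\qquad M:=2k-1,\qquad j:=3k-n-1.$$
Then $\ell\ge\varepsilon n$, $(1-2\varepsilon)n\le M\le(1-\varepsilon)n$ and $j\ge(\frac12-2\varepsilon)n$. Define $\mu$, $\kappa$ and $m$ by
$$n\lambda(\mu)=\min(L,n\log2),\qquad\kappa:=e^{n\lambda(\mu)-L}\le1,\qquad m:=\lfloor\mu M\rfloor.$$
Thus
$$n\Psi(L/n)=\log(1/\kappa)+n\Phi(\mu),\qquad\sqrt{n\log(1/\delta_0)}\le n\mu\le\sqrt{2nL}.\tag{5.5}$$

Let $g$ be $\kappa$ times the trigonometric polynomial of Lemma A.2. It is real and even, has degree at most $k$, vanishes to order at least $m$ at $\theta=0$, and satisfies $|g|\le\kappa/2$. For every $W\subseteq\mathbb T$ of measure $w>0$,
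$$\int_W\log|g|\ge-L+\varepsilon n\lambda(\mu)-w\log(27\sqrt n/w^2).\tag{5.6}$$

*Step 1: the polynomial $b$.* If $L>\sqrt n$, let $\chi:=1$. Otherwise $\kappa=1$ and $m\le\sqrt2\,n^{3/4}$. In that case, use the Fejér–Riesz theorem to choose a real polynomial $\chi$ of degree at most $\ell$ with
$$|\chi(e^{i\theta})|^2=\sum_{i<m}\binom\ell is^i(1-s)^{\ell-i},\qquad s=\sin^2(\theta/2).$$
In both cases $|\chi|\le1$ on $\mathbb T$, and $1-|\chi|^2=O(\theta^{2m})$.

Let $q_\pm$ be the real strictly outer polynomials of degree at most $k$ with $|q_\pm|^2=1\pm g$ and $q_\pm(0)>0$. Define
$$B:=\chi\,q_+\,z^kq_-^*.$$
This is a real polynomial of degree at most $n$. On $\mathbb T$,
$$1-|B|^2=(1-|\chi|^2)+|\chi|^2g^2\ge\max(g^2,\,1-|\chi|^2),\tag{5.7}$$
and $1-|B|^2=O(\theta^{2m})$. For $0<t<1$, let $A^{(t)}$ be the outer complement of $b=tB$.

*Step 2: membership in $\mathcal O_n(\delta)$.* By (2.2), it suffices to show that $\frac12\int\log(1-|B|^2)>-L$.

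If $L>\sqrt n$, this follows from (5.6) with $W=\mathbb T$, because $\varepsilon n\lambda(\mu)\ge\varepsilon\sqrt n$.

If $L\le\sqrt n$, take $W:=\{s\le n^{-1/8}\}$. Its measure is comparable to $n^{-1/16}$, so the last term of (5.6) is $o(1)$. Outside $W$ we have $\ell s\ge\varepsilon n^{7/8}\ge2m$. Chebyshev's inequality for the binomial distribution gives $|\chi|^2\le4/(\ell s)=o(1)$ there. Use the first lower bound in (5.7) on $W$ and the second outside $W$. We get
$$\tfrac12\int\log(1-|B|^2)\ge-L+\varepsilon\log(1/\delta_0)-o(1)>-L.$$

*Step 3: condition (3.5).* The function $F:=z^kg$ is a polynomial. By (5.7) and the maximum principle, $|F/A^{(t)}|\le1$ in $\mathbb D$. Since $z^kq_\pm^*=(z^k\pm F)/q_\pm$, we have, modulo $z^k$,
$$\frac B{A^{(t)}}\equiv-\chi\,\frac{q_+}{q_-}\,\frac F{A^{(t)}},\qquad\frac{\tilde B}{A^{(t)}}\equiv z^\ell\chi^*\,\frac{q_-}{q_+}\,\frac F{A^{(t)}}.$$
Both right sides are holomorphic and bounded by $\sqrt3$ in $\mathbb D$, because $|g|\le1/2$. The class $\mathcal O_n(\delta)$ is open in $\mathcal S_n$, so Theorem 3.4 gives
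$$\operatorname{Lip}(\mathcal O_n(\delta))\ge K_j(A^{(t)})/(45k).$$
This holds already for the real pairs in the class.

*Step 4: the size of $K_j$.* Let $t\to1$ along a sequence for which $A^{(t)}$ converges to a polynomial $A$. Then $A(0)\ge\delta$, so $K_j(A^{(t)})\to K_j(A)$. Since $|A|^2=1-|B|^2$ on $\mathbb T$, the polynomial $A$ has a zero of order at least $m$ at $1$. Also $\|A\|_\infty\le\kappa$, because $|A|=|g|$ whenever $\kappa<1$. Lemma A.1 therefore gives
$$\log\operatorname{Lip}(\mathcal O_n(\delta))\ge\log(1/\kappa)+n\Phi\Big(\frac{m-1}n\Big)-4\varepsilon m-O(\log n).$$

By (5.5), we have $(m-1)/n\ge(1-3\varepsilon)\mu$ and $\log n=o(n\mu)$, uniformly in $\delta\le\delta_0$. Moreover $m\le n\mu\le n\Phi(\mu)$. Hence
$$\frac{\log\operatorname{Lip}(\mathcal O_n(\delta))}{n\Psi(L/n)}\ge\inf_{0<\mu\le1}\frac{\Phi((1-3\varepsilon)\mu)}{\Phi(\mu)}-4\varepsilon-o(1).$$
The function $\Phi(\mu)/\mu$ extends to a positive continuous function on $[0,1]$. The infimum therefore tends to $1$ as $\varepsilon\to0$. This completes the proof of Theorem 5.1. $\square$

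## 6. The margin, input precision and infinite sequences

### 6.1. Sharp dependence on the margin

Let $\operatorname{Lip}_b(\mathcal M_n(\eta))$ be the supremum of $\operatorname{dist}(\gamma,\gamma')/\|b-b'\|_2$ over distinct elements of $\mathcal M_n(\eta)$. It measures the conditioning of the incomplete inverse NLFT of [NSYL25], in which only $b$ is given, when $A$ is chosen to be its outer complement.

**Theorem 6.1.** *Let $n\ge2$, $\eta\in(0,1)$ and $\sigma:=\sqrt{\eta(2-\eta)}$.*

*(a) We have $1/(45\sigma)\le\operatorname{Lip}(\mathcal M_n(\eta))\le1/\sigma$.*

*(b) We have $\operatorname{Lip}_b(\mathcal M_n(\eta))\le\sqrt3/\sigma^2$. If $\eta\le1/100$, then $\operatorname{Lip}_b(\mathcal M_n(\eta))\ge1/(90\eta)$.*

*Proof.* (a) On this class $|A|\ge\sigma$ on $\mathbb T$, so $K_k(A)\le\|1/A\|_2\le1/\sigma$. Corollary 3.2 gives the upper bound. For the lower bound, note that $\mathcal M_2(\eta)\subseteq\mathcal M_n(\eta)$. Apply Theorem 3.4 with $n=2$, $k=1$, $b=tz$ and $A=\sqrt{1-t^2}$, and let $t$ increase to $1-\eta$.

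(b) Join $b$ to $b'$ by a segment, take outer complements, and denote derivatives along the segment by dots. The function $\dot A/A$ is holomorphic on the closed disk and real at $0$. Its real part on $\mathbb T$ is $-\operatorname{Re}(\bar b\dot b)/|A|^2$. Hence $\|\dot A/A\|_2\le\sqrt2\,\sigma^{-2}\|\dot b\|_2$. By (3.2), the speed of each gate is at most $\|\dot{\mathbf u}/A\|_2\le\sqrt3\,\sigma^{-2}\|\dot b\|_2$. Integration gives the upper bound.

For the lower bound, let $p:=z+\frac{\sqrt\eta}2(1-z^2)$, so that $|p|^2=1+\eta\sin^2\theta$. Take $b:=(1-2\eta)p$ and $b':=(1-10\eta)p$. Both are bounded by $1-\eta$, and $\|b-b'\|_2\le9\eta$. We have $1-|b|^2\le4\eta$ and $1-|b'|^2\ge16\eta$. By (2.2), $\gamma_0=b(0)/A(0)\ge0.245$, while $0\le\gamma_0'\le1/8$. Thus $\operatorname{dist}(\gamma,\gamma')\ge1/10$. $\square$

### 6.2. A lower bound on input precision

The perturbations in Section 5.3 are infinitesimal. We now give outer examples whose sequences are a fixed distance apart in $\ell^1$. We do not determine the best constant $c$ in this statement.

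**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1)$, let $n$ be sufficiently large in terms of $\delta$, and let $e^{-c\sqrt{nL}}\le\eta\le1/n$. Then there are real pairs $(A,b)$ and $(A,b')$ in $\mathcal O_n(\delta)\cap\mathcal M_n(\eta)$, with the same $A$, such that*
$$\|\gamma-\gamma'\|_{\ell^1}\ge\frac1{500},\qquad\|b-b'\|_\infty\le\sqrt{8\eta}.$$
*Moreover, every coefficient of $b$ and $b'$ agrees with the corresponding coefficient of $(b+b')/2$ to relative error at most $4n\sqrt\eta/\delta$.*

*Proof.* Put $\varepsilon:=\sqrt{2\eta}$, $m:=\lceil\log(1/\varepsilon)\rceil$, $J:=\lfloor n/(4m)\rfloor$ and $k:=mJ$. For large $n$ we have $m\le c\sqrt{nL}$ and $J\ge\max(2,n/(8m))$. The normalized Fejér kernel
$$\varphi(\theta):=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^2=\sum_{|l|<J}\frac{J-|l|}{J^2}\cos l\theta$$
satisfies $(J^2-1)\theta^2/(3\pi^2)\le1-\varphi\le J^2\theta^2/12$ for $|\theta|\le\pi/J$. On the rest of $[-\pi,\pi]$ it satisfies $\varphi\le\min(1/2,\pi^2/(J\theta)^2)$. Hence $-\int\log(1-\varphi)\le C_0/J$ for an absolute constant $C_0$. With $c:=(8C_0)^{-1/2}$ we obtain
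$$\exp\int\log\big((1-\varphi)^m\big)\ge\delta.\tag{6.1}$$

Define trigonometric polynomials of degree less than $2k$ by
$$P:=(1-\varphi)^m\Big(1-\frac{\sin^2(k\theta/2)}n\Big),\qquad Q:=2\varepsilon^2+(1-2\varepsilon^2)P.$$
Both take values in $[0,1]$. Put
$$b:=z^{2k}(1-Q)+\tfrac\varepsilon2(z^{3k}-z^k),\qquad b':=z^{2k}(1-Q)-\tfrac\varepsilon2(z^{3k}-z^k).$$
These real polynomials have degree at most $n$, satisfy $\|b-b'\|_\infty\le2\varepsilon$, and have the same squared modulus $(1-Q)^2+\varepsilon^2\sin^2k\theta$. They therefore have the same outer complement $A$, and
$$\max(\varepsilon^2,Q/2)\le Q-\varepsilon^2\le|A|^2\le2Q\quad\text{on }\mathbb T.\tag{6.2}$$
In particular $|b|\le1-\eta$. By (2.2) and (6.1), $A(0)^2\ge(1-2\varepsilon^2)(1-1/n)\delta>\delta^2$ for large $n$.

The polynomials $b$ and $b'$ differ from their mean only at $z^k$ and $z^{3k}$, by $\varepsilon/2$. Since $(1-\varphi)^m$ has degree less than $k$, these two coefficients of the mean have modulus
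$$\frac{1-2\varepsilon^2}{4n}\int(1-\varphi)^m\ge\frac\delta{5n},$$
by (6.1) and Jensen's inequality. This proves the claim about relative errors.

It remains to separate the sequences. Let $r=b/A$ and $r'=b'/A$. Modulo $z^{2k}$, they equal $-z^{2k}Q/A\mp\varepsilon z^k/(2A)$. By (6.2),
$$\|r\|_{(2k)},\ \|r'\|_{(2k)}\le\sqrt2+\tfrac12<2,\qquad\|r-r'\|_{(2k)}=\|\varepsilon/A\|_{(k)}=:N.$$
On the arc $|\theta|\le1/J$ we have $P\le12^{-m}\le\varepsilon^2$, so $|\varepsilon/A|\ge1/\sqrt6$. Elsewhere on $\mathbb T$ we have $|\varepsilon/A|\ge e^{-m}$. At the point $x:=e^{-5/k}$, the harmonic measure of the complementary arc is
$$\frac2\pi\arctan\Big(\frac{1-x}{1+x}\cot\frac1{2J}\Big)\le\frac{10}{\pi m}.$$
Thus $|\varepsilon/A(x)|\ge e^{-10/\pi}/\sqrt6$. On the other hand, $\|\varepsilon/A\|_\infty\le1$, so the Schwarz lemma gives $|\varepsilon/A(x)|\le N+x^k(1+N)$. Since $x^k=e^{-5}$, it follows that $N\ge1/100$. Lemma 3.3 and (2.3) give $\|\gamma-\gamma'\|_{\ell^1}\ge N/5$. $\square$

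Suppose an algorithm receives each coefficient with an arbitrary relative error of at most $2^{-p}$. If
$$p\le\tfrac12\log_2(1/\eta)-\log_2(8n/\delta),$$
then both pairs can be presented to it as $(A,(b+b')/2)$. On one of them its $\ell^1$ error is at least $10^{-3}$, whatever arithmetic it uses. The smallest admissible $\eta$ shows that $\Omega(\sqrt{nL})$ bits of input precision are necessary on $\mathcal O_n(\delta)$ for fixed $\delta$. This concerns the forward error in $\gamma$. It does not prevent an algorithm from finding a different sequence with a small residual.

### 6.3. Infinite sequences

For $\gamma\in\ell^2(\mathbb Z_{\ge0})$, the NLFT is the limit of the transforms of the truncations of $\gamma$ [Tsa05, AMT24]. The limit is taken in the metric
$$\|A-A'\|_2+\|b-b'\|_2+|\log A(0)-\log A'(0)|.$$
We give the range this metric, and regard the inverse NLFT as a map into $\ell^\infty$. The negative statements below then hold for $\ell^2$ as well.

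**Corollary 6.3.** *(a) The inverse NLFT is not uniformly continuous on any nonempty open subset of the range. In particular, it is nowhere locally Lipschitz.*

*(b) It satisfies no Hölder estimate in any neighborhood of the trivial pair $(A,b)=(1,0)$, even when restricted to polynomial pairs with strictly outer $A$.*

*Proof.* (a) The open set contains the transform $\mathbf u^\circ=M_k(0,1)^T$ of a finite sequence of some length $k$. Append to this sequence either (4.1) or its negative. The resulting data are $\mathbf u^\pm=M_k(\pm b,A)^T$, where $(A,b)$ is the transform of (4.1).

We have $\|\mathbf u^\pm-\mathbf u^\circ\|_2^2=2-2A(0)<2-2\delta$, and the logarithmic term of the metric is less than $\log(1/\delta)$. Fix $\delta$ so close to $1$ that both pairs lie in the open set for every $n$. Their second components agree at $0$, so by (4.2) their distance tends to zero as $n\to\infty$. By (4.3) and (2.3), the sequences remain a fixed distance apart.

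(b) For $\delta$ close to $1$, every class $\mathcal O_n(\delta)$ lies in the given neighborhood. Apply Theorem 6.2 with $\eta=e^{-c\sqrt{nL}}$. The data are within $\sqrt{8\eta}$ of each other, while $\|\gamma-\gamma'\|_{\ell^\infty}\ge1/(500(n+1))$. Let $n\to\infty$. $\square$

## References

[AL76] M. J. Ablowitz and J. F. Ladik, *Nonlinear differential-difference equations and Fourier analysis*, J. Math. Phys. 17 (1976).

[ALMTW26] M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele and J. Wang, *Infinite quantum signal processing for arbitrary Szegő functions*, Comm. Pure Appl. Math. 79 (2026), 123–174.

[AMO26] M. Alexis, G. Mnatsakanyan and K. Oganesyan, *Quantitative possibilities for Baxter's theorem in nonlinear Fourier analysis*, arXiv:2610.01711.

[AMT24] M. Alexis, G. Mnatsakanyan and C. Thiele, *Quantum signal processing and nonlinear Fourier analysis*, Rev. Mat. Complut. 37 (2024), 655–694.

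[BEK13] P. Borwein, T. Erdélyi and G. Kós, *The multiplicity of the zero at 1 of polynomials with constrained coefficients*, Acta Arith. 159 (2013).

[BG24] R. V. Bessonov and P. V. Gubkin, *Stability of Schur's iterates and fast solution of the discrete integrable NLS*, arXiv:2402.02434.

[Dau92] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[Erd14] T. Erdélyi, *Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1*, arXiv:1406.2560.

[Haa19] J. Haah, *Product decomposition of periodic functions in quantum signal processing*, Quantum 3 (2019), 190.

[Kau76] D. J. Kaup, *Closure of the squared Zakharov–Shabat eigenstates*, J. Math. Anal. Appl. 54 (1976).

[KLS10] R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer, 2010.

[LSV79] M. Lachance, E. B. Saff and R. S. Varga, *Inequalities for polynomials with a prescribed zero*, Math. Z. 168 (1979).

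[NSYL25] H. Ni, R. Sarkar, L. Ying and L. Lin, *Inverse nonlinear fast Fourier transform on SU(2) with applications to quantum signal processing*, arXiv:2505.12615, version of May 2025.

[NY26] H. Ni and L. Ying, *Numerical stability of the inverse nonlinear fast Fourier transform on SU(2)*, arXiv:2612.03446.

[ST97] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[Tsa05] Y.-J. Tsai, *SU(2) non-linear Fourier transform*, Ph.D. thesis, UCLA, 2005.

## Appendix A. Helper lemmas for Section 5

A polynomial $\sum_lc_lz^l$ is divisible by $(z-1)^m$ if and only if $\sum_lc_lQ(l)=0$ for every polynomial $Q$ of degree less than $m$.

We apply this with the discrete Chebyshev polynomials $Q_0,\dots,Q_{N-1}$, which are orthonormal for counting measure on $N$ consecutive integers. They are the Hahn polynomials with both parameters zero [KLS10, Section 9.5]. In the variable $X$ measured from the midpoint, they satisfy $Q_0=N^{-1/2}$ and
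$$XQ_i=a_{i+1}Q_{i+1}+a_iQ_{i-1},\qquad a_0=0,\qquad a_i=\frac i2\sqrt{\frac{N^2-i^2}{4i^2-1}}\quad(i\ge1).\tag{A.1}$$
At either endpoint, with $M=N-1$,
$$Q_i^2=\frac{(2i+1)\,(M!)^2}{(M-i)!\,(M+i+1)!}.\tag{A.2}$$

**Lemma A.1.** *Let $A$ have degree at most $n$, with $A(0)\ne0$ and a zero of order at least $m\ge1$ at $1$. If $0\le\varepsilon\le1/20$ and $j\ge(\frac12-2\varepsilon)n$, then*
$$\log\big(\|A\|_\infty K_j(A)\big)\ge n\Phi\Big(\frac{m-1}n\Big)-4\varepsilon m-\tfrac12\log n-1.$$

*Proof.* Let $P$ be the Taylor polynomial of $1/A$ of degree $j$. Then
$$PA=1+\sum_{l=j+1}^{j+n}c_lz^l,$$
and this polynomial is divisible by $(z-1)^m$. Test it against $Q_{m-1}$ for the integers $j+1,\dots,j+n$. The origin is at distance $X:=j+(n+1)/2\ge(1-2\varepsilon)n$ from their midpoint. By the Cauchy–Schwarz inequality and (A.1),
$$\|A\|_\infty K_j(A)\ge\|PA\|_2\ge|Q_{m-1}(X)|=\frac{|\Delta|}{\sqrt n\,a_1\cdots a_{m-1}}.$$
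Here $\Delta$ is the determinant of the symmetric tridiagonal matrix of order $m-1$ with diagonal entries $X$ and off-diagonal entries $a_1,\dots,a_{m-2}$. If $m=1$, then $\Delta=1$ and we are done.

The numbers $a_1,a_2,\dots$ decrease, and $2a_1<X$. Hence $Y_i:=\frac12(X+\sqrt{X^2-4a_i^2})$ increases with $i$ and satisfies $Y_i=X-a_i^2/Y_i$. Gaussian elimination starting from the last row has pivots
$$y_{m-1}=X,\qquad y_i=X-a_i^2/y_{i+1}.$$
Downward induction gives $y_i\ge Y_i$, since $y_{i+1}\ge Y_{i+1}\ge Y_i$. Therefore
$$\log\big(\sqrt n\,|Q_{m-1}(X)|\big)\ge\sum_{i=1}^{m-1}\log\frac{Y_i}{a_i}=\sum_{i=1}^{m-1}\operatorname{arccosh}\frac X{2a_i}.$$

By (A.1),
$$\frac X{2a_i}\ge\vartheta_i\,\frac2{\sqrt{1-i^2/n^2}},\qquad\vartheta_i:=(1-2\varepsilon)\sqrt{1-\frac1{4i^2}}\ge\frac34.$$
For $t\ge2$ and $3/4\le\vartheta\le1$, differentiation in $\vartheta$ shows that $\operatorname{arccosh}(\vartheta t)\ge\operatorname{arccosh}t-2(1-\vartheta)$. Since $1-\vartheta_i\le2\varepsilon+1/(4i^2)$, the total loss is at most $4\varepsilon m+1$. Finally, the integrand defining $\Phi$ is increasing, so
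$$\sum_{i=1}^{m-1}\operatorname{arccosh}\frac2{\sqrt{1-i^2/n^2}}\ge n\Phi\Big(\frac{m-1}n\Big).\qquad\square$$

**Lemma A.2.** *Let $2k\le n$, $M=2k-1$ and $1\le m\le M$. There is a real even trigonometric polynomial $g$ of degree at most $k$, with $|g|\le1/2$ and a zero of order at least $m$ at $\theta=0$, such that*
$$\int_W\log|g|\ge-M\lambda(m/M)-w\log(27\sqrt n/w^2)$$
*for every set $W\subseteq\mathbb T$ of measure $w>0$.*

*Proof.* In $\mathbb R^{M+1}$, project the first coordinate vector onto the orthogonal complement of $Q_0,\dots,Q_{m-1}$, taken on the integers $0,\dots,M$. By (A.2), the squared norm of the projection telescopes to
$$e_m:=\frac{(M!)^2}{(M-m)!\,(M+m)!}.$$
Normalizing it gives the coefficients of a real polynomial $E$ of degree at most $M$, divisible by $(z-1)^m$, with $\|E\|_2=1$ and $E(0)=\sqrt{e_m}$. Convexity of $\operatorname{artanh}$ and then of $\lambda$ gives
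$$-\log E(0)=\sum_{i=1}^m\operatorname{artanh}\frac{i-\frac12}{M+\frac12}\le(M+\tfrac12)\,\lambda\Big(\frac m{M+\frac12}\Big)\le M\lambda(m/M).$$
Reflect the zeros of $E$ in $\mathbb D$ across the circle, keeping $|E|$ unchanged on $\mathbb T$ and $E(0)$ positive. This preserves real coefficients and does not decrease $E(0)$. We may thus assume that $E$ has no zeros in $\mathbb D$.

Let $g:=\operatorname{Re}(z^{-k}E)/(2\sqrt n)$. It is real and even, with the required degree and zero. Since $\|E\|_\infty\le\sqrt n$, we have $|g|\le1/2$. Moreover,
$$|g|=\frac{|E|\,|1+\Theta|}{4\sqrt n},\qquad\Theta:=\frac{z^{2k}E^*}E.$$
The function $\Theta$ is a finite Blaschke product with $\Theta(0)=0$, so it preserves normalized arc length. Hence $\int|1+\Theta|^{-1/2}=\int|1+z|^{-1/2}<2$, and Jensen's inequality gives
$$\int_W\log|1+\Theta|\ge-2w\log(2/w).$$
Since $\log|E|\le(|E|^2-1)/2$, we also have
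$$\int_W\log|E|=\log E(0)-\int_{\mathbb T\setminus W}\log|E|\ge\log E(0)-\frac w2.$$
Combining these estimates and using $16\sqrt e<27$ proves the lemma. $\square$
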